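# Mesh Pinning in Space-time Metamorphosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bock and Cotter compute image metamorphoses by discretizing the image with linear space-time finite elements and descending on the velocity. We show that mesh refinement does not make this procedure reliable for images with edges. The setting is one periodic space dimension, a uniform triangulation of size $h$, and strongly imposed data. For suitable step images, every descent path from the zero velocity stays within $O(h^{1/2})$ of zero, also in the fully discrete scheme. Yet zero is not stationary for the exact problem, and its energy can exceed the true minimum by any prescribed factor. If the velocity is not discretized in space, small translations of any non-constant step image can produce exponentially many local minimizers. Conversely, for such velocities that are constant on time slabs and have bounded speed or small strain, limits of discrete stationary points are stationary whenever the data converge in $H^{1/2}$. The exponent $1/2$ cannot be lowered.

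**Keywords:** Metamorphosis; Least-squares finite elements; Spurious local minima.

## 1 Introduction

Metamorphosis [11, 13] joins two images by a path along which intensities are both transported and modified, and charges for each effect. Bock and Cotter [3] split the computation of such a path in two. The *inner problem* finds the best image path for a given velocity, and they prove that its finite element discretization is well-posed. The *outer problem* minimizes the resulting discrete energy over velocities by a gradient method. Such a method finds stationary points, so its justification depends on whether these approximate stationary points of the exact energy. We study that question here.

Let $\omega=\mathbb R/\mathbb Z$, $\Omega=\omega\times(0,1)$ and $D_u=\partial_t+u\partial_x$. Fix $\alpha,\sigma>0$. Give $V=H^3(\omega)$ the norm $\|v\|_V^2=\langle(1-\alpha^2\partial_x^2)^3v,v\rangle$, and put $\mathcal U=L^2(0,1;V)$. Unmarked norms and inner products are those of $L^2$. The reduced energy for a template $I_0$ and a target $I_1$ is
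$$
J(u)=\tfrac12\|u\|_{\mathcal U}^2+\sigma^{-2}E(u),\qquad E(u)=\min\{\|D_uI\|^2: I(\cdot,j)=I_j,\ j=0,1\}.
$$
Divide $\Omega$ into squares of side $h=1/N$, and cut each along the diagonal of direction $(1,1)$. Let $G_h$ be the continuous piecewise affine functions. Given continuous piecewise affine data $I_j^h$, set
$$
J_h(u)=\tfrac12\|u\|_W^2+\sigma^{-2}E_h(u),\qquad E_h(u)=\min\{\|D_uI\|^2: I\in G_h,\ I(\cdot,j)=I_j^h\}.
$$
The *control space* $W$ is one of the following.

- The space $\mathcal U$, which gives the semi-discrete problem of [3].
- Its subspace $\mathcal U_h$ of velocities that are independent of time on each slab $S_n=\omega\times(t_n,t_{n+1})$, where $t_n=nh$.
- The fully discrete space of [3], denoted $\mathcal P_h$. This is $G_h$ with the norm $\|L_h^3u\|$, where $L_h:G_h\to G_h$ is defined by $\langle L_hu,\phi\rangle=\langle u,\phi\rangle+\alpha^2\langle u_x,\phi_x\rangle$.

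Section 2.1 treats the inner problem, Section 2.2 the outer problem, and Section 2.3 the examples. There are three main results.

1. **A trap at zero** (Theorem 8, Corollary 9). For suitable interpolated step images and all three control spaces, the component of $0$ in $\{J_h\le J_h(0)\}$ has radius $O(h^{1/2})$. The images can be chosen so that, along a segment from $0$, the exact energy stays below $J(0)$ and drops by any prescribed factor.
2. **Exponentially many traps** (Theorem 11). Translate any non-constant step image by a small $c>0$, with $cN$ an integer. For $W=\mathcal U$ or $\mathcal U_h$ and large $N$, there are at least $\binom N{cN}$ local minimizers. Their energies are asymptotically at least $1/c$ times the true minimum.
3. **The threshold** (Theorem 6, Corollary 10). For $W=\mathcal U_h$ and velocities of bounded speed or small strain, stationarity passes to the limit for all data converging in $H^s$ if and only if $s\ge1/2$.

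The convergence theorems we know of concern other objects. The $\Gamma$-convergence results for time-discrete metamorphosis [2, 8], and the analysis of an optical flow model in [10], concern global minimizers. Wirth [14] treats the initial value problem for diffeomorphic geodesics.

Related failures are known elsewhere. Spurious discrete minima have been observed in flow optimization [5] and as interpolation artefacts in registration [12]. Giles and Ulbrich [9] obtain convergent adjoints across shocks by spreading the shock over a growing number of cells. Our mechanism resembles the pinning of lattice interfaces [4]: a sharp edge moves for free only along mesh lines, and a velocity deviation $w$ costs about $w^2/h$.

The positive result rests on a mesh-uniform regularity estimate, Theorem 3. Regularity for the inner problem is posed as a challenge in [3], whose stability theory, like that of [6], is in the graph norm.

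## 2 Variational Space-time Method

We write $D=D_u$ when $u$ is fixed, and $\|\cdot\|_s$ for the norm of $H^s(\omega)$. A set as subscript restricts the domain of integration. The *strain* of a velocity is
$$
\kappa(u)=\Big(\int_0^1\|u_x(t)\|_\infty^2\,dt\Big)^{1/2}.
$$
The following hypothesis is needed only for the positive results. The absolute constant $\kappa_0>0$ is fixed in the proof of Theorem 3.

**Assumption 1.** The velocity $u\in\mathcal U_h$ satisfies, for a given $M$, one of the following:

- (A) *bounded speed:* $\sup_t\|u(t)\|_V\le M$;
- (B) *small strain:* $\|u\|_{\mathcal U}\le M$ and $\kappa(u)\le\kappa_0$.

Condition (B) holds on the whole set $\{J_h\le J_h(0)\}$ if $\|I_1^h-I_0^h\|/(\alpha^2\sigma)$ is small.

Let $\varphi_t$ be the flow of $u$. Since $V\subset C^{2,1/2}$, the maps $\varphi_t^{\pm1}$ are bounded in $C^{2,1/2}$ when $u$ is bounded in $\mathcal U$. Weak convergence in $\mathcal U$ implies uniform convergence of the flows [7], and hence convergence in $C([0,1];C^2)$.

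### 2.1 Inner Problem

#### Analytical Solution

Put $\Phi_t=\partial_x\varphi_t=\exp\int_0^tu_x(\varphi_s,s)\,ds$ and $\gamma_t=\int_0^t ds/\Phi_s$. For any image path $K$, the Cauchy–Schwarz inequality along almost every trajectory gives
$$
\int_0^1|DK|^2(\varphi_t(x),t)\,\Phi_t(x)\,dt\ \ge\ \frac{|K(\varphi_1(x),1)-K(x,0)|^2}{\gamma_1(x)}. \tag{1}
$$
The case of equality is the solution given in [3]. With $z=DI$ and $\lambda=(I_1\circ\varphi_1-I_0)/\gamma_1$,
$$
I(\varphi_t,t)=I_0+\gamma_t\lambda,\qquad z(\varphi_t,t)=\lambda/\Phi_t,\qquad E(u)=\int_\omega\frac{|I_1\circ\varphi_1-I_0|^2}{\gamma_1}. \tag{2}
$$
A change of variables also gives
$$
\langle z,DK\rangle=\int_\omega\lambda\,\big(K(\varphi_1,1)-K(\cdot,0)\big). \tag{3}
$$
By (2), the map from the data to $(I(t),z(t))$ is bounded on $L^2$ and on $H^1$, uniformly for $t\in[0,1]$ and bounded $u\in\mathcal U$. For smooth data, weak convergence of the velocities implies uniform convergence of $I$, $I_x$ and $z$.

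#### Primal Formulation

We now prove discrete counterparts of these bounds. Each triangle has a horizontal *base* and an opposite *apex*. It is called *lower* if its base is at the earlier time, and *upper* otherwise. Let $B_n$ be the union of the triangles with base at time $t_n$.

For $\phi\in G_h$ we use the following notation.

- We write $\phi^n=\phi(\cdot,t_n)$ and $|\phi^n|^2=h\sum_j\phi(jh,t_n)^2$. This norm is uniformly equivalent to $\|\phi^n\|$.
- The piecewise constant functions $\hat\phi$ and $\bar\phi$ take the value of $\phi$ at the apex and at the left end of the base, respectively.
- The function $\psi\star\phi\in G_h$ is the nodal interpolant of $\psi\phi$.

Let $Ty(x,t)=y(x+h,t)$, $\partial^+=(T-1)/h$ and $\partial^-=(1-T^{-1})/h$. Then $\phi_x=\partial^+\bar\phi$ and $\|\bar\phi\|_{B_n}^2\le h|\phi^n|^2$. Let $G_h^0$ consist of the elements of $G_h$ vanishing at $t=0,1$. Finally, define the interior norm
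$$
\|y\|_*^2=\sum_nt_n(1-t_n)\|y\|_{B_n}^2 .
$$

**Lemma 1 (Discrete calculus).** *Let $\phi,\psi\in G_h$ and $b=\partial^+u$. Put $\mu_\psi=(1-u)\psi_t$ on lower triangles and $\mu_\psi=u(\psi_t+\psi_x)$ on upper ones. Then*
$$
D(\psi\star\phi)=\hat\psi\,D\phi+\bar\phi\,D\psi+\mu_\psi(T-1)\bar\phi, \tag{4}
$$
$$
D\partial^+\phi=\partial^+D\phi-b\,T\phi_x,\qquad D\partial^-\phi=\partial^-(D\phi-b\bar\phi)+(\partial^-b)\bar\phi. \tag{5}
$$
*If $u\in\mathcal U_h$ and $k_n=\sup_{S_n}|u_x|$, then*
$$
\Big|\,2\langle D\phi,\hat\phi\rangle_{S_n}-|\phi^{n+1}|^2+|\phi^n|^2\Big|\le\tfrac32hk_n\big(|\phi^n|^2+|\phi^{n+1}|^2\big). \tag{6}
$$

*Proof.* Label the apex $a$ and the left and right ends of the base $l,r$. On a lower triangle, $hD\phi=\phi_a-(1-u)\phi_r-u\phi_l$. Hence
$$
hD(\psi\star\phi)-\psi_ahD\phi=(1-u)(\psi_a-\psi_r)\phi_r+u(\psi_a-\psi_l)\phi_l,
$$
which is (4). On an upper triangle use $hD\phi=(1-u)\phi_l+u\phi_r-\phi_a$ in the same way. The identities (5) follow from the product rule for differences and $T^{-1}\phi_x=\partial^-\bar\phi$.

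For (6), let $p_j,q_j$ be the nodal values of $\phi^n,\phi^{n+1}$. Let $u_j^-,u_j^+$ be the means of $u$ over the lower and upper triangles of the $j$th square. Summing over triangles,
$$
2\langle D\phi,\hat\phi\rangle_{S_n}=h\sum_j\Big[q_j^2-p_j^2+(u^-_{j-1}-u_j^+)p_jq_j+(u_j^+-u_j^-)p_jq_{j+1}\Big].
$$
Since $u$ is independent of time on $S_n$, the two differences of means are bounded by $2hk_n$ and $hk_n$. ∎

In the exact problem, $t\mapsto\|I(t)\|^2$ is convex when $u_x=0$. The next lemma is a discrete version of this fact that tolerates perturbations.

**Lemma 2 (Stability).** *For every $M$ there are $\theta,h_0,C>0$ with the following property. Let $h\le h_0$ and $u\in\mathcal U_h$ with $\kappa(u)\le M$. Let $g\in G_h$, $\zeta\in L^2(\Omega)$ and $Y=\max_n|g^n|$. Suppose that $\|\zeta-Dg\|\le\theta Y$ and*
$$
|\langle\zeta,D\phi\rangle|\le\sum_{n=1}^{N-1}\big(\theta_n\|\zeta\|_{B_n}+s_n\big)|\phi^n|\qquad\text{for all }\phi\in G_h^0, \tag{7}
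$$
*where $\theta_n,s_n\ge0$ and $\sum\theta_n^2\le\theta^2$. Then*
$$
Y+\|\zeta\|_*\le C\Big(|g^0|+|g^N|+\sum s_n\Big).
$$

*Proof.* Put $e=\zeta-Dg$ and $P_n=h^{-1}\langle\zeta,\hat g\rangle_{S_n}$. Let $\eta(t)$ be the hat function at $t_n$, where $0<n<N$. By (4), $D(g\star\eta)=\hat g\dot\eta+1_{B_n}Dg$. Testing (7) with $g\star\eta$ and using Young's inequality gives
$$
P_n-P_{n-1}\ge\tfrac12\|\zeta\|_{B_n}^2-\nu_n,\qquad \nu_n=\|e\|_{B_n}^2+\theta_n^2Y^2+s_nY. \tag{8}
$$
Here $\nu:=\sum\nu_n\le2\theta^2Y^2+Y\sum s_n$. By (6),
$$
\Big||g^{n+1}|^2-|g^n|^2-2hP_n\Big|\le\tfrac32hk_n\big(|g^n|^2+|g^{n+1}|^2\big)+2|\langle e,\hat g\rangle_{S_n}|. \tag{9}
$$
The last terms sum to at most $2\theta Y^2$. Also $\sum hk_n\le M$, and $hk_n\le Mh^{1/2}\le1/3$ for small $h$.

Fix a level $j$. By (8), $P_n\le P_{n'}+\nu$ whenever $n\le n'$. So either $P_n\le\nu$ for all $n<j$, or $P_n\ge0$ for all $n\ge j$. Apply the discrete Gronwall inequality to (9), forwards from $0$ in the first case and backwards from $N$ in the second. This yields
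$$
|g^j|^2\le C(M)\big(|g^0|^2+|g^N|^2+\nu+\theta Y^2\big).
$$
For small $\theta$, the bound on $Y$ follows.

Next multiply (8) by $t_n(1-t_n)$ and sum by parts:
$$
\tfrac12\|\zeta\|_*^2\le\nu-\sum_{n=0}^{N-1}(1-t_n-t_{n+1})\,hP_n .
$$
Insert (9) and sum by parts again. The weights are bounded and monotone, so the right-hand side is at most $\nu+CY^2$. ∎

**Theorem 3 (Discrete regularity).** *Let Assumption 1 hold. Let $I\in G_h$ solve the discrete inner problem with data $f=(f_0,f_1)$, and put $z=DI$. For $h\le h_0$,*
$$
\max_n|I^n|+\|z\|_*\le C\|f\|_0,\qquad \max_n|\partial^+I^n|+\|\partial^+z\|_*\le C\|f\|_1 ,
$$
*where $h_0$ and $C$ depend only on $M$ and $\alpha$.*

*Proof.* The optimality condition is $\langle z,D\phi\rangle=0$ for $\phi\in G_h^0$. The first estimate is therefore Lemma 2 with $(g,\zeta)=(I,z)$. Comparison with the function whose levels are $(1-t_n)f_0+t_nf_1$ gives $\|z\|\le C\|f\|_1$. It remains to prove the second estimate.

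*Case (B).* We use the classical method of difference quotients. Take $g=\partial^+I$ and $\zeta=\partial^+z$. The first identity in (5) gives $\|\zeta-Dg\|\le\kappa(u)Y$. The second, together with $\langle z,D\partial^-\phi\rangle=0$, gives
$$
\langle\zeta,D\phi\rangle=\langle\zeta,b\bar\phi\rangle+\langle z,(\partial^-b)\bar\phi\rangle .
$$
Thus (7) holds with $\sum\theta_n^2\le\kappa(u)^2$ and $\sum s_n\le C\|u\|_{\mathcal U}\|z\|$. Let $\kappa_0$ be the smaller of $1$ and the constant $\theta$ of Lemma 2 for $M=1$. That lemma then gives the result.

*Case (A).* The commutators in (5) need no longer be small. We use instead a difference operator whose length scale is transported by the flow.

*Step 1: the operator.* Define $\rho(\varphi_t,t)=\Phi_t$, so that $D\rho=u_x\rho$ and $C^{-1}\le\rho\le C$. We have
$$
\rho_x(\varphi_t,t)=\int_0^tu_{xx}(\varphi_s,s)\Phi_s\,ds,\qquad \rho_t=u_x\rho-u\rho_x .
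$$
Hence $\rho_x$ and $\rho_t$ are uniformly bounded in $C^{1/2}$ on each slab. The nodal interpolant $r\in G_h$ of $\rho$ therefore satisfies
$$
|r_x|+|\mu_r|\le C,\qquad |Dr-b\hat r|+|Dr-b\bar r|+|(T-1)\mu_r|\le Ch^{1/2}. \tag{10}
$$
Let $R\ge1$, to be fixed in Step 4. Until then constants are independent of $R$. Put $\ell=Rhr$ and
$$
Z\phi=\ell\star\partial^+\phi\quad(\phi\in G_h),\qquad \hat Zy=\hat\ell\,\partial^+y\quad(y\in L^2(\Omega)).
$$
On nodal values, $1-Z=(1+Rr)(1-qT)$ with $q=Rr/(1+Rr)\le1-(CR)^{-1}$. A Neumann series bounds $(1-Z)^{-1}$ by $C$ on each time level. The same holds for its adjoint, and for $(1-\hat Z)^{-1}$ on each $L^2(B_n)$. Define
$$
F=(1-Z)^{-1}I,\quad g=ZF=F-I,\qquad y=(1-\hat Z)^{-1}z,\quad \zeta=\hat Zy=y-z .
$$

*Step 2: the first hypothesis of Lemma 2.* Put $p=RhF_x=\bar g/\bar r$, so that $\|p\|\le CY$. By (4) and (5),
$$
Dg=\hat ZDF+Q,\qquad Q=(Dr-b\hat r)p+\hat r\,a\,(T-1)p,\qquad a=\mu_r/\hat r-b .
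$$
Since $DF=z+Dg$ and $(1-\hat Z)\zeta=\hat Zz$, we obtain $Dg-\zeta=(1-\hat Z)^{-1}Q$. Moreover,
$$
\hat r\,a\,(T-1)p=R^{-1}\hat Z(ap)-\hat r\,(Ta-a)\,Tp .
$$
The operator $(1-\hat Z)^{-1}\hat Z=(1-\hat Z)^{-1}-1$ is bounded. So (10) gives
$$
\|Dg-\zeta\|\le C(R^{-1}+h^{1/2})Y .
$$

*Step 3: the second hypothesis.* Given $\phi\in G_h^0$, solve $\chi+\partial^-(\ell\star\chi)=\phi$ for $\chi\in G_h^0$. The operator on the left is the adjoint of $1-Z$ on each level, so $|\chi^n|\le C|\phi^n|$. From $R(1-T^{-1})(r\star\chi)=\phi-\chi$ we also get
$$
|(T-1)\chi^n|\le C(R^{-1}+h)|\phi^n| .
$$
By (4) and (5),
$$
D\phi=D\chi+\partial^-(\hat\ell D\chi+Q')+(\partial^-b)\bar\ell\bar\chi,\qquad Q'=(D\ell-b\bar\ell)\bar\chi+\mu_\ell(T-1)\bar\chi .
$$
Pair this with $y$. The terms in $D\chi$ contribute $\langle(1-\hat Z)y,D\chi\rangle=\langle z,D\chi\rangle=0$. Since also $\langle z,D\phi\rangle=0$,
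$$
\langle\zeta,D\phi\rangle=-\langle\zeta,Q'/\hat\ell\rangle+\langle y,(\partial^-b)\bar\ell\bar\chi\rangle .
$$
Thus (7) holds with $\theta_n=Ch^{1/2}(R^{-1}+h^{1/2})$ and $\sum s_n\le CRh\|z\|$.

*Step 4: conclusion.* As $g=(1-Z)^{-1}ZI$, we have $|g^0|+|g^N|\le CRh\|f\|_1$. Fix $R$ large, and then $h_0$ small, so that Lemma 2 applies. It gives $Y+\|\zeta\|_*\le Ch\|f\|_1$. Finally, $ZI=(1-Z)g$ and $\hat Zz=(1-\hat Z)\zeta$, where $1-Z$ and $1-\hat Z$ have norm at most $CR$. Dividing by $\ell$ and $\hat\ell$ proves the estimate. ∎

#### Edges for fixed $u$

A *lattice path* is a continuous $X:[0,1]\to\mathbb R$ with $X(0)=0$ and slope $a_n\in\{0,1\}$ on each $(t_n,t_{n+1})$. Its graph follows mesh edges, so translation along it is represented exactly in $G_h$. The next lemma bounds from below the cost of pushing an edge slightly off such a path.

**Lemma 4 (Barrier).** *Let $N\ge3$, let $X$ be a lattice path, $x_*$ a node, and $q\in[x_*,x_*+h]$. Put*
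$$
w(t)=u(q+X(t_n),t)-a_n\quad(t_n<t<t_{n+1}),\qquad \Sigma=\{-h<x-x_*-X(t)<2h\}.
$$
*Suppose that $I\in G_h$ has increments $0,\beta,0$ over the three cells of $\Sigma$ at $t=0$. If $h/40\le\|w\|\le h/20$ and $\kappa(u)\le1/720$, then*
$$
\|D_uI\|_\Sigma^2\ge\beta^2h/240^2 .
$$

*Proof.* Use the coordinate $y=(x-x_*-X(t))/h\in(-1,2)$. The strip becomes three columns of rectangles, each cut by one of its diagonals. In these coordinates let $\phi(y,t)=I(y,t)-I(y,0)$, and let $\mathbf 1$ be the indicator of the middle column. Then
$$
D_uI=\phi_t+\tilde u\,(\beta\mathbf 1+\phi_y),\qquad \tilde u=(u-\dot X)/h,\qquad |\tilde u-w/h|\le3\|u_x(t)\|_\infty .
$$
Norms involving $\phi$ are taken with respect to $dy\,dt$.

On each triangle, $\phi_t$ is the slope along its vertical edge. Every vertical edge belongs to a triangle of area $h/2$ in the strip. Summing in time bounds the nodal values of $\phi$ by $\sqrt2\|\phi_t\|$, so $|\phi_y|\le2\sqrt2\|\phi_t\|$. Hence
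$$
\|\tilde u\phi_y\|\le5\big(\|w\|/h+3\kappa(u)\big)\|\phi_t\|\le\tfrac13\|\phi_t\| .
$$

Each triangle of the middle column shares its vertical edge with a different triangle of an outer column. Therefore $\|\mathbf 1\phi_t\|^2\le\frac12\|\phi_t\|^2$. For any function $k(t)$, it follows that
$$
\|\phi_t+k\mathbf 1\|^2\ge(1-2^{-1/2})(\|\phi_t\|^2+\|k\|^2)\ge\tfrac19(\|\phi_t\|+\|k\|)^2 .
$$
Taking $k=\beta w/h$, we conclude that
$$
h^{-1/2}\|D_uI\|_\Sigma\ge|\beta|\Big(\frac{\|w\|}{3h}-3\kappa(u)\Big)\ge\frac{|\beta|}{240}.\qquad∎
$$

### 2.2 Outer Problem

The discrete inner problem is a finite-dimensional, positive definite quadratic minimization. Thus $J_h$ is smooth, and if $I$ is the discrete solution and $z=D_uI$, then
$$
J_h'(u)\xi=\langle u,\xi\rangle_W+2\sigma^{-2}\langle z,\xi I_x\rangle . \tag{11}
$$
The functional $J_h$ is also coercive and weakly lower semicontinuous. Indeed, if $u_k\rightharpoonup u$ with bounded energy, integration along trajectories bounds the corresponding images in $G_h$. A subsequence converges to some $I$, and its material derivatives converge weakly to $D_uI$. Consequently, $J_h$ attains its minimum on every nonempty closed convex subset of $W$.

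We use one standard interpolation fact [1]. If a bilinear form is bounded both by $C\|f\|_0\|\tilde f\|_1$ and by $C\|f\|_1\|\tilde f\|_0$, then it is bounded by $C\|f\|_{1/2}\|\tilde f\|_{1/2}$. Square brackets below indicate dependence on the data.

**Lemma 5 (Exact gradient).** *For $u,\xi\in\mathcal U$, the form $\Lambda_{u,\xi}(f,\tilde f)=\langle z[f],\xi\,\partial_xI[\tilde f]\rangle$ extends continuously to data in $H^{1/2}$. For such data $f$, the functional $J$ is $C^1$ on $\mathcal U$, and*
$$
J'(u)\xi=\langle u,\xi\rangle_{\mathcal U}+2\sigma^{-2}\Lambda_{u,\xi}(f,f).
$$

*Proof.* Apply the $L^2$ and $H^1$ bounds for (2), once directly and once after integrating by parts in $x$. Interpolation then gives
$$
|\Lambda_{u,\xi}(f,\tilde f)|\le C\|\xi\|_{\mathcal U}\|f\|_{1/2}\|\tilde f\|_{1/2},
$$
uniformly for bounded $u$.

For smooth $f$, the solution for $u$ is a competitor for $u+\xi$, so $E(u+\xi)\le\|z+\xi I_x\|^2$. Exchange the two velocities and use the continuous dependence of $(z,I_x)$ on $u$. This shows that $E$ is $C^1$ with derivative $2\Lambda_{u,\xi}(f,f)$.

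If smooth data converge to $f$ in $H^{1/2}$, the functionals and their derivatives converge uniformly on bounded sets. The claim follows. ∎

**Theorem 6 (Consistency in $H^{1/2}$).** *Let $W=\mathcal U_h$, and let $I_j^h\to I_j$ in $H^{1/2}(\omega)$ for $j=0,1$. Suppose that the $u_h$ satisfy Assumption 1 with a fixed $M$, and that $\|J_h'(u_h)\|\to0$ as $h\to0$. Then every weak limit point $u$ of $(u_h)$ in $\mathcal U$ satisfies $J'(u)=0$.*

*Proof.* Pass to a subsequence with $u_h\rightharpoonup u$. Fix a smooth $\xi$ vanishing near $t=0,1$, and let $\xi_h=\xi(\cdot,t_n)$ on $S_n$. Let $I_h[f]$ be the discrete solution for $u_h$ whose data are the $L^2$ projections of $f$, and put $z_h[f]=D_{u_h}I_h[f]$. On a uniform mesh this projection is bounded in $L^2$ and $H^1$. Consider
$$
\Lambda_h(f,\tilde f)=\langle z_h[f],\xi_h\,\partial_xI_h[\tilde f]\rangle=-\langle\partial^-(\xi_hz_h[f]),\bar I_h[\tilde f]\rangle .
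$$
By Theorem 3, the first expression is bounded by $C\|f\|_0\|\tilde f\|_1$ and the second by $C\|f\|_1\|\tilde f\|_0$. So the forms $\Lambda_h$ are uniformly bounded on $H^{1/2}\times H^{1/2}$.

We claim that $\Lambda_h(f_h,f_h)\to\Lambda_{u,\xi}(f,f)$ whenever $f_h\to f$ in $H^{1/2}$. By uniform boundedness and density, we may assume that $f$ is smooth and that $f_h$ is its nodal interpolant. Write $I_h,z_h$ for the discrete solution. Let $K_h$ and $I$ be the exact solutions with data $f$ for $u_h$ and $u$, and let $y_h$ and $z$ be their material derivatives. Then $(K_h,\partial_xK_h,y_h)\to(I,I_x,z)$ uniformly.

Let $\Pi K_h\in G_h$ be the nodal interpolant. On a triangle, $\partial_t\Pi K_h$ is the mean of $y_h-u_h\partial_xK_h$ over the vertical edge. Likewise, $\partial_x\Pi K_h$ is the mean of $\partial_xK_h$ over the base. Since $u_h$ is independent of time on the triangle, equicontinuity gives
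$$
|D_{u_h}\Pi K_h-y_h|\le o(1)\,(1+\|u_h(t)\|_V).
$$
By minimality, $\|z_h\|\le\|y_h\|+o(1)$. By (3), $\langle y_h,z_h\rangle=\|y_h\|^2+o(1)$. Hence $z_h\to z$ in $L^2$, and integration along trajectories gives $I_h\to I$ in $L^2$. Theorem 3 bounds $\partial_xI_h$ in $L^2$, so $\partial_xI_h\rightharpoonup I_x$. This proves the claim.

Now (11) and Lemma 5 give $J'(u)\xi=\lim J_h'(u_h)\xi_h=0$. Such $\xi$ are dense in $\mathcal U$. ∎

### 2.3 Examples

In this section the images are right-continuous step functions, and $I_j^h$ are their nodal interpolants. We first show that holding a velocity at closely spaced points limits its strain.

**Lemma 7.** *Let $x_1,\dots,x_m$ be nodes whose consecutive gaps on $\omega$ lie in $[\delta',2\delta]$. In each of the three control spaces,*
$$
\kappa(u)\le2\alpha^{-2}\delta^{1/2}\|u\|_W+\frac C{\delta'}\sum_i\|u(x_i,\cdot)\| ,
$$
*where $C$ is an absolute constant.*

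*Proof.* On each gap, the mean of $u_x$ is the difference quotient of the endpoint values. Its oscillation is at most $(2\delta)^{1/2}\|u_{xx}(t)\|$. Since $\|v''\|\le\alpha^{-2}\|v\|_V$, this settles $\mathcal U$ and $\mathcal U_h$.

For $\mathcal P_h$, testing the definition of $L_h$ gives $\|\phi\|\le\|L_h\phi\|$ and $\alpha\|\phi_x\|\le\|L_h\phi\|$. As $L_h$ commutes with $T$,
$$
\|\partial_x\partial^+u\|\le\alpha^{-1}\|\partial^+L_hu\|\le\alpha^{-1}\|\partial_xL_hu\|\le\alpha^{-2}\|L_h^3u\| .
$$
Apply the preceding argument to the nodal values of $\partial^+u^n$ on each level. On $S_n$, the function $u_x$ takes only nodal values of $\partial^+u^n$ and $\partial^+u^{n+1}$. The result follows by summing in $n$, using
$$
h\sum_{n=0}^{N-1}\big(\|\partial_x\partial^+u^n\|^2+\|\partial_x\partial^+u^{n+1}\|^2\big)=2\|\partial_x\partial^+u\|^2.\qquad∎
$$

The first example is a high-contrast pattern whose brightness changes slightly. The exact model saves energy by compressing a region before changing its brightness and expanding it afterwards. The mesh prevents this motion from starting.

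**Theorem 8 (A trap at zero).** *Let $I_0$ have $m\ge2$ jumps, at points $q_i$, each of modulus at least $\beta>0$. Let $\delta$ be the longest gap between consecutive jumps. Let $\Delta=I_1-I_0$ be constant on each gap, with $|\Delta|\le\varepsilon$ for some $\varepsilon>0$. Assume that*
$$
m\varepsilon^2\le10^{-6}\beta^2,\qquad 400\,\delta\varepsilon^2\le\alpha^4\sigma^2 . \tag{12}
$$
*For each of the three control spaces and all small $h$, the following hold with $C$ independent of $h$.*

1. *Every $u$ in the connected component of $0$ in $\{J_h\le J_h(0)\}$ satisfies $\|u\|_W^2\le Ch$ and $|J_h(u)-J(0)|\le Ch$.*
2. *$J_h$ has a local minimizer satisfying the same bounds.*
3. *If $|\Delta|$ is not constant, $J$ has a strictly negative derivative at $0$ in some smooth direction.*

*Proof.* Let $x_i$ be the node with $x_i<q_i\le x_i+h$. Put $w_i=u(x_i,\cdot)$, $\Sigma_i=(x_i-h,x_i+2h)\times(0,1)$ and
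$$
\mathcal T=\{u\in W:\ \max_i\|w_i\|\le h/20\}.
$$
We have $E(0)=\|\Delta\|^2$. Linear interpolation in time at the nodes gives
$$
E_h(0)\le h\sum_j\Delta(jh)^2\le\min\{\varepsilon^2,\ \|\Delta\|^2+m\varepsilon^2h\}. \tag{13}
$$

Let $u\in\mathcal T$ satisfy $J_h(u)\le J_h(0)$, and let $z$ be the material derivative of its discrete solution. Write $\kappa=\kappa(u)$. By Lemma 7,
$$
\kappa\le2\alpha^{-2}\delta^{1/2}\|u\|_W+Ch. \tag{14}
$$
By (13), $\|u\|_W\le\sqrt2\,\varepsilon/\sigma$. Hence (12) gives $\kappa\le1/5$ for small $h$.

We first bound the energy away from the edges. A trajectory starting at $x_i\pm3h$ moves by less than $h$. Indeed, while it remains within $4h$ of $x_i$, its displacement is at most $h/20+4h\kappa<h$. Trajectories do not cross. So those starting in $A_i=[x_i+3h,x_{i+1}-3h]$ avoid every strip and stay in their gap, and the discrete intensity along them changes by exactly $\Delta$. Also,
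$$
\int_{A_i}\Phi_t=|\varphi_t(A_i)|\ge q_{i+1}-q_i-9h .
$$
Since $|\log\Phi_t|\le\kappa$, we have $\Phi_t+1/\Phi_t\le2+2\kappa^2$. Therefore
$$
1/\gamma_1\ge2-\gamma_1\ge\int_0^1\Phi_t\,dt-2\kappa^2 .
$$
Integrating (1) over the sets $A_i$ now yields
$$
\|z\|^2\ge\sum_i\|z\|_{\Sigma_i}^2+\|\Delta\|^2-9m\varepsilon^2h-2\varepsilon^2\kappa^2 .
$$

By (12) and (14), $2\varepsilon^2\kappa^2\le\sigma^2\|u\|_W^2/25+Ch^2$. Thus, for small $h$,
$$
\frac{\sigma^2}4\|u\|_W^2+\sum_i\|z\|_{\Sigma_i}^2-10m\varepsilon^2h\ \le\ \sigma^2\big(J_h(u)-J(0)\big)\ \le\ m\varepsilon^2h .
$$
This gives the bounds in part 1 for this $u$. It also gives $\kappa=O(h^{1/2})$ and
$$
\|z\|_{\Sigma_i}^2\le11m\varepsilon^2h<\beta^2h/240^2 .
$$
Lemma 4 with $X=0$ forces $\|w_i\|<h/40$ for every $i$.

The sublevel set therefore misses the boundary of $\mathcal T$, so the component of $0$ lies inside $\mathcal T$. Likewise, a minimizer of $J_h$ over $\mathcal T$ is an interior point. This proves parts 1 and 2.

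For part 3, let $\xi(x)$ be smooth and let $\eta(t)=6t(1-t)$. The flow of $s\dot\eta\xi$ at time $t$ is the flow of $\xi$ at time $s\eta(t)$. In particular $\varphi_1$ is the identity, and (2) gives
$$
J(s\dot\eta\xi)=6s^2\|\xi\|_V^2+\sigma^{-2}\int_\omega\Delta^2/\gamma_1,\qquad \gamma_1=1-s\xi'+O(s^2). \tag{15}
$$
The derivative at $s=0$ is $\sigma^{-2}\int\Delta^2\xi'$. It is negative for some $\xi$ unless $\Delta^2$ is constant. ∎

Formula (15) also holds for the interpolated data, whose difference converges to $\Delta$ in $L^2$. The trap is thus caused by discretizing the path, rather than by sampling the two images.

**Corollary 9 (Arbitrarily large error).** *For all $\alpha,\sigma>0$ and $K>1$, there are images satisfying the hypotheses of Theorem 8 and a smooth velocity $u^\sharp$ such that*
$$
J(\theta u^\sharp)<J(0)\quad(0<\theta\le1),\qquad J(u^\sharp)\le J(0)/K .
$$

*Proof.* Take $\Delta=\varepsilon1_{[-1/4,1/4)}$, and a smooth periodic $\xi$ equal to $-x$ on $[-1/4,1/4]$. For $s\ge0$ we have $\Phi_t=e^{-s\eta(t)}$ on this interval, so $\gamma_1\ge e^s$ there by Jensen's inequality. By (15),
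$$
J(s\dot\eta\xi)\le6s^2\|\xi\|_V^2+e^{-s}J(0),\qquad J(0)=\varepsilon^2/(2\sigma^2).
$$
For large $\varepsilon$, the velocity $u^\sharp=\log(2K)\,\dot\eta\xi$ has both properties. Now let $I_0$ alternate between $0$ and $\beta$, with jumps at $i/m$. Choose $m\in4\mathbb N$, and then $\beta$, large enough for (12). ∎

**Corollary 10 (Sharpness).** *The conclusion of Theorem 6 fails if $H^{1/2}$ is replaced by $H^s$ with $0\le s<1/2$. It fails even for local minimizers satisfying both (A) and (B).*

*Proof.* Use the local minimizers of Theorem 8 in $\mathcal U_h$, with $|\Delta|$ non-constant. The interpolation error $e$ of a step function satisfies $\|e\|^2\le Ch$ and $\|e(\cdot+y)-e\|^2\le C\min(h,|y|)$. Hence $\|e\|_s^2\le Ch^{1-2s}\to0$.

The bound $\|u_h\|_{\mathcal U}^2\le Ch$ gives (B) for small $h$. It also gives (A), because each slab has duration $h$. Finally, $u_h\to0$, and $0$ is not stationary for $J$. ∎

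**Remark (Scope).** Theorem 8 confines the gradient flow started at zero. It also confines any iteration from zero whose line segments remain in $\{J_h\le J_h(0)\}$, such as gradient descent with sufficiently small steps. A long step may jump over the barrier.

The norm of $\mathcal P_h$ corresponds formally to exponent $6$ instead of $3$ in the definition of $V$. Formula (15) and Corollary 9 hold for either exponent.

The failure of gradient descent also carries over to the $d$-dimensional torus with the Kuhn triangulation of the space-time grid. Take images depending only on $x_1$. By uniqueness and invariance under the other lattice shifts, the inner solutions and gradients depend only on $(x_1,t)$. The iterates are then exactly the one-dimensional ones.

The second example needs no special template.

**Theorem 11 (Exponentially many local minimizers).** *Let $W=\mathcal U$ or $\mathcal U_h$. Let $I_0$ be a non-constant step function with jumps at $q_1,\dots,q_m$. Let $v$ be the element of least norm in $V$ with $v(q_i)=1$ for all $i$. There is $c_0\in(0,1)$, depending on $I_0,\alpha,\sigma$, with the following property.*

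*Let $c\in(0,c_0)$ be rational and $I_1=I_0(\cdot-c)$. For all large $N$ with $cN\in\mathbb N$, the functional $J_h$ has at least $\binom N{cN}$ local minimizers with*
$$
J_h=\tfrac c2\|v\|_V^2+O(h),\qquad\text{whereas}\qquad \inf J\le\tfrac{c^2}2\|v\|_V^2 .
$$
*For every Lipschitz $X$ with $X(0)=0$, $X(1)=c$ and $0\le\dot X\le1$, the field $\dot X(t)\,v(x-X(t))$ is a weak limit of such local minimizers.*

*Proof.* The velocity $cv(x-ct)$ carries each $q_i$ to $q_i+c$, so it transports $I_0$ exactly to $I_1$. This bounds $\inf J$.

There are $\binom N{cN}$ lattice paths with $X(1)=c$. For each of them define, on $S_n$,
$$
u^X=a_nv(\cdot-X(t_n)),\qquad w_i(t)=u(q_i+X(t_n),t)-a_n .
$$
Put $\mathcal T_X=\{u\in W:\max_i\|w_i\|\le h/20\}$. Then $u^X\in\mathcal T_X$ and $\|u^X\|_{\mathcal U}^2=c\|v\|_V^2$. Constants below depend only on $I_0,\alpha,\sigma$.

The image $I_0^h(x-X(t))$ lies in $G_h$ and has the required data. Its material derivative for $u^X$ is supported in the $m$ jump cells of the $cN$ moving slabs. There $|u^X-a_n|\le3h\|v'\|_\infty$, so this derivative is bounded. Hence $E_h(u^X)\le Cch$.

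By minimality of $v$, there are numbers $\pi_i$ with $\langle v,\cdot\rangle_V=\sum_i\pi_i\delta_{q_i}$. For $u\in\mathcal T_X$, translation invariance of $V$ gives
$$
\langle u^X,u-u^X\rangle_{\mathcal U}=\sum_i\pi_i\int_0^1\dot Xw_i\,dt\ge-C\sqrt c\,h . \tag{16}
$$
Let $u$ minimize $J_h$ over $\mathcal T_X$. From $J_h(u)\le J_h(u^X)$ and (16),
$$
\tfrac12\|u-u^X\|_{\mathcal U}^2+\sigma^{-2}E_h(u)\le C_1\sqrt c\,h . \tag{17}
$$
The same two inequalities give $J_h(u)=\frac c2\|v\|_V^2+O(h)$. By (17), $\kappa(u)\le\sqrt c\,\|v'\|_\infty+Ch^{1/2}$.

Let $\beta$ be the smallest modulus of a jump of $I_0$. Choose $c_0$ so that
$$
\sqrt{c_0}\,\|v'\|_\infty<1/720,\qquad C_1\sigma^2\sqrt{c_0}<\beta^2/240^2 .
$$
For small $h$, Lemma 4 and (17) force $\|w_i\|<h/40$ for all $i$. So $u$ is interior to $\mathcal T_X$ and is a local minimizer.

The sets $\mathcal T_X$ are pairwise disjoint for small $h$. Indeed, on the first slab where two paths differ, the two functions $w_1$ associated with a given $u$ differ by $\pm1$. Their $L^2$ distance is then at least $h^{1/2}>h/10$. The local minimizers are therefore distinct.

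For the last assertion, take the lattice paths $X_h(t_n)=h\lfloor X(t_n)/h\rfloor$. Then $X_h\to X$ uniformly and $\dot X_h\rightharpoonup\dot X$. Hence $u^{X_h}\rightharpoonup\dot Xv(\cdot-X)$, and (17) finishes the proof. ∎

## 3 Summary

Well-posedness of the discrete inner problem in [3] cannot be upgraded to convergence of the descent method for all images with edges. On every sufficiently fine uniform mesh, suitable step images trap the descent near a non-stationary velocity whose energy is too large by an arbitrary factor. In one dimension, for velocities in $\mathcal U_h$ with bounded speed or small strain, $H^{1/2}$ is exactly the Sobolev regularity that excludes non-stationary limits.

Several questions remain open. Theorem 6 uses the identity behind (6), and we have not extended it to higher dimensions, unstructured meshes or the control space $\mathcal P_h$. The examples use edges imposed sharply as Dirichlet data, so they do not cover weakly imposed images or images blurred over many cells. Finally, the constants in (12) have not been optimized, and we do not know the contrast at which an edge breaks free.

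## References

1. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.
2. B. Berkels, A. Effland and M. Rumpf. Time discrete geodesic paths in the space of images. *SIAM J. Imaging Sci.* 8, 2015.
3. A. Bock and C. Cotter. Space-time metamorphosis. arXiv:2005.08743, 2020.
4. A. Braides, M. S. Gelli and M. Novaga. Motion and pinning of discrete interfaces. *Arch. Ration. Mech. Anal.* 195, 2010.
5. J. Burkardt, M. Gunzburger and J. Peterson. Insensitive functionals, inconsistent gradients, spurious minima, and regularized functionals in flow optimization problems. *Int. J. Comput. Fluid Dyn.* 16, 2002.
6. H. De Sterck, T. Manteuffel, S. McCormick and L. Olson. Least-squares finite element methods and algebraic multigrid solvers for linear hyperbolic PDEs. *SIAM J. Sci. Comput.* 26, 2004.
7. P. Dupuis, U. Grenander and M. I. Miller. Variational problems on flows of diffeomorphisms for image matching. *Quart. Appl. Math.* 56, 1998.
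8. A. Effland, S. Neumayer and M. Rumpf. Convergence of the time discrete metamorphosis model on Hadamard manifolds. arXiv:1902.10930, 2019.
9. M. Giles and S. Ulbrich. Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2. *SIAM J. Numer. Anal.* 48, 2010.
10. J. Haubner and C. Clason. Well-posedness of an optical flow based optimal control formulation for image registration. arXiv:2507.10188, 2025.
11. M. I. Miller and L. Younes. Group actions, homeomorphisms, and matching: a general framework. *Int. J. Comput. Vis.* 41, 2001.
12. J. Pluim, J. Maintz and M. Viergever. Interpolation artefacts in mutual information-based image registration. *Comput. Vis. Image Underst.* 77, 2000.
13. A. Trouvé and L. Younes. Local geometry of deformable templates. *SIAM J. Math. Anal.* 37, 2005.
14. B. Wirth. Convergence of spectral discretization for the flow of diffeomorphisms. arXiv:2410.06788, 2024.
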